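# Faithfulness of Every Nonlinear Analytic Additive Model under Generic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-based causal discovery assumes faithfulness, and methods that orient edges by residual tests assume a similar property of regression residuals. Existing justifications show that typical mechanisms are faithful, but say nothing about mechanisms that have been tuned to cancel. We prove that generic noise rules out such tuning in nonlinear additive models. Perturb the noise densities once, by a random smooth function that may be arbitrarily small. With probability one, every causal additive model with nonlinear analytic edge functions of polynomial growth is then faithful, even if the graph and the functions are chosen after seeing the noise. This follows from a complete description of the conditional independences and additive noise relations in all analytic structural equation models under such noise. We deduce that sequential edge orientation is correct for every model in the additive class, and that strong faithfulness and uniform consistency hold on compact subclasses. Examples show that additivity, nonlinearity, analyticity and the perturbation are each needed.

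## 1 Introduction

A structural equation model (SEM) on a directed acyclic graph (DAG) $\mathcal G_0$ generates variables from independent noise terms by

$$X_k=f_k(X_{\mathrm{pa}(k)},\varepsilon_k),\qquad k=1,\dots,p. \tag{1}$$

Every d-separation in $\mathcal G_0$ yields a conditional independence. Constraint-based methods need the converse, called faithfulness (Spirtes et al., 2000).

The sequential method of Huang and Zhou (2025) needs two such converses. Its first stage learns the Markov equivalence class and assumes faithfulness. Its second stage orients an edge once certain regression residuals are independent of their regressors. That stage is sound provided an omitted confounder or mediator always shows up as residual dependence.

The usual defense of these assumptions is that violations are rare among all mechanisms. The usual objection is that regulation, evolution and policy adjust mechanisms precisely so that effects cancel (Andersen, 2013). In a linear model nothing prevents this. If

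$$X_1=\varepsilon_1,\qquad X_2=X_1+\varepsilon_2,\qquad X_3=X_2-X_1+\varepsilon_3, \tag{2}$$

then the adjacent variables $X_1$ and $X_3$ are independent under every noise distribution. We show that nonlinear additive models behave in the opposite way: for almost every noise distribution, no choice of analytic mechanisms is unfaithful.

### 1.1 Relevant Work

Spirtes et al. (2000) and Meek (1995) proved that unfaithful parameters form a null set in linear Gaussian and discrete networks. Boeken et al. (2024) extended typicality to nonparametric networks. Garrabrant (2021) and Mayer (2024) characterized the *structural* independences, which fixed functions of independent variables satisfy under all product distributions. The criterion in Theorem 1(a) is an analytic version of their notion.

These results either choose the mechanisms generically or hold them fixed. In the second case the exceptional noise distributions depend on the mechanisms. Their union over a nonparametric class can be everything, as Example 3 shows. Our theorem has a single exceptional set for a whole infinite-dimensional class.

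Near violations also matter. Faithfulness alone does not give uniform consistency (Robins et al., 2003), which led to the assumption of strong faithfulness (Zhang and Spirtes, 2003). Uhler et al. (2013) showed that this assumption excludes a large fraction of linear Gaussian models. Path cancellation beyond linear models is the subject of the recent preprint arXiv:2612.35099.

Nonlinear additive noise models are identifiable without faithfulness (Peters et al., 2014; Bühlmann et al., 2014). Those theorems concern the full joint distribution and do not determine the outcome of a test on a subset of the variables. Schultheiss and Bühlmann (2024) give sufficient conditions for a regression on a subset to be well specified. Maeda and Shimizu (2021) and Pham et al. (2026) obtain converse statements by assuming both faithfulness and a residual form of it.

Our proof combines the decoupling inequality of Costello et al. (2006) with the small metric entropy of analytic functions (Kolmogorov and Tikhomirov, 1959). Weighing a random perturbation against a covering number is the method of Sauer et al. (1991). The view that cancellation requires one part of a system to encode information about another is related to Lemeire and Janzing (2013).

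### 1.2 Contribution of This Work

For almost every noise, we establish the following simultaneously over all mechanisms in the stated classes:

- A necessary and sufficient condition for each conditional independence and each additive noise relation in an analytic SEM (Theorem 1);
- Faithfulness of every nonlinear analytic causal additive model, and an exact graphical criterion for independence of a residual from its regressors (Theorem 4);
- Correctness of sequential edge orientation in all such models (Corollary 5);
- Strong faithfulness and uniform consistency under bounds on the individual mechanisms alone (Theorem 6).

The idea behind these results is a counting argument. An independence that is not forced by the structural equations imposes many nearly separate constraints on the fine structure of the noise. Analytic mechanisms have too few degrees of freedom to meet them all.

Section 2 defines the models and the noise. Section 3 states the general theorem, and Section 4 applies it to additive models. Section 5 treats consistency, Section 6 examines the assumptions, and Section 7 lists open questions. All proofs are in the Appendix.

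## 2 Preliminaries

### 2.1 Directed Acyclic Graphs and Faithfulness

Let $V=\{1,\dots,p\}$. We write $\mathrm{an}(A)$ for the set $A$ together with its ancestors in $\mathcal G_0$. The moral graph of a DAG joins any two parents of a common child and drops all directions. A set $S$ d-separates $i$ and $j$ if and only if it meets every path between them in the moral graph of the subgraph on $\mathrm{an}(\{i,j\}\cup S)$ (Lauritzen et al., 1990).

A model is *faithful* if $X_i\perp\!\!\!\perp X_j\mid X_S$ implies that $S$ d-separates $i$ and $j$. The corresponding statement for sets of variables follows. Under faithfulness, the PC algorithm with exact tests returns the completed partially directed acyclic graph (CPDAG) of $\mathcal G_0$ (Spirtes et al., 2000).

For $Z\subseteq V\setminus\{j\}$, we say that **$j$ passes given $Z$** if $X_j-g(X_Z)$ is independent of $X_Z$ for some measurable $g$.

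### 2.2 Analytic Structural Equation Models

Let $|\cdot|$ denote the maximum norm. For an integer $M\ge1$, let $\mathcal A_M$ consist of the functions $f:\mathbb R^d\to\mathbb R$ that extend holomorphically to $\{|\mathrm{Im}\,\zeta|<1/M\}$ with

$$|f(\zeta)|\le M(1+|\zeta|)^M .$$

Put $\mathcal A=\bigcup_M\mathcal A_M$. This class contains polynomials, sinusoids, Gaussian kernels, and the logistic, tanh and softplus functions. It is closed under sums, products, affine changes of variable and differentiation.

**Definition 1.** The SEM (1) is *analytic* if each $f_k$ is an increasing bijection of $\mathbb R$ in its last argument, with inverse $h_k$ in that argument, and $f_k,h_k\in\mathcal A$.

Thus $\varepsilon_k=h_k(X_{\mathrm{pa}(k)},X_k)$. The derivative $\dot h_k$ in the last argument is positive by the chain rule. Additive noise models with regression functions in $\mathcal A$ are analytic. So are location-scale models whose location, scale and inverse scale lie in $\mathcal A$.

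**Definition 2.** A *nonlinear analytic causal additive model* (CAM) has the form

$$X_k=c_k+\sum_{l\in\mathrm{pa}(k)}f_{kl}(X_l)+\sigma_k\varepsilon_k, \tag{3}$$

where $c_k\in\mathbb R$, $\sigma_k>0$, and every $f_{kl}\in\mathcal A$ is non-affine.

### 2.3 Generic Noise

Fix base densities $\varphi_1,\dots,\varphi_p$ that are positive and Lipschitz and satisfy $\int_{|x|>r}\varphi_k\le K_0\exp(-r^{c_0})$ for some $K_0,c_0>0$. Gaussian, Laplace, logistic and Gumbel densities qualify.

Fix any $\theta>0$ and a $C^\infty$ function $0\le b\le1$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Draw independent $U_{k,m,\nu}$ uniformly from $[0,1]$, and set

$$\psi_k(x)=\varphi_k(x)+\theta\sum_{m\ge1}2^{-m^2}\sum_{\nu=0}^{2^m}U_{k,m,\nu}\,b(2^mx-\nu). \tag{4}$$

The noise $\varepsilon_k$ has density proportional to $\psi_k$. The perturbation is $C^\infty$ and supported in $[-1,2]$, and each of its derivatives is $O(\theta)$. The array $U$ is drawn once and then held fixed.

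## 3 Independence under Generic Noise

### 3.1 The Cluster of a Node

Fix $j$ and $Z\subseteq V\setminus\{j\}$, and let $H=V\setminus Z$. For $u\in\mathbb R^H$ and $z\in\mathbb R^Z$, define $x(u,z)$ by setting $x_Z=z$ and solving the remaining equations with noise values $u$. Put

$$Y(u,z)=x_j(u,z),\qquad e_k(u,z)=h_k(x_{\mathrm{pa}(k)},x_k).$$

Then $e_l=u_l$ for $l\in H$. For $s\in Z$, the value $e_s$ is the noise that node $s$ needs in order to take the value $z_s$. All these functions are real analytic, and none involves the noise densities. For such a function $F$, let $I(F)=\{l\in H:\partial F/\partial u_l\not\equiv0\}$.

**Definition 3.** The *cluster* of $j$ given $Z$ is the smallest set $C\supseteq I(Y)$ with the following property: if $s\in Z$ and $I(e_s)$ meets $C$, then $\{s\}\cup I(e_s)\subseteq C$.

Always $j\in C$. In model (2) with $j=3$ and $Z=\{1\}$, we have $Y=u_2+u_3$ and $C=\{2,3\}$. The cancellation appears in the fact that $Y$ does not depend on $z_1$.

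### 3.2 Main Result

**Theorem 1.** *With probability one over $U$, the following hold for every DAG on $V$, every analytic SEM on that DAG, and all $j$ and $Z$.*

*(a) For $i\in Z$, we have $X_j\perp\!\!\!\perp X_i\mid X_{Z\setminus\{i\}}$ if and only if none of the functions $Y$ and $e_s$, $s\in C\cap Z$, depends on $z_i$.*

*(b) Node $j$ passes given $Z$ if and only if $C\cap Z=\varnothing$ and $Y(u,z)$ is the sum of a function of $u$ and a function of $z$.*

The "if" directions hold for all positive noise densities. Hence the noise (4) admits only those relations that no choice of positive noise densities could remove. We call a noise *generic* if it satisfies the conclusion of Theorem 1. Since the exceptional null set does not depend on the SEM, the mechanisms may be chosen with full knowledge of $\psi_1,\dots,\psi_p$.

### 3.3 Key Idea: Comparing Two Conditional Distributions

Both parts of the theorem concern the law of $X_j$ given $X_Z=z$. Conditional independence makes certain pairs of these laws equal, and passing makes all of them translates of one another.

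Call $z$ *regular* if two conditions hold:

1. For some $u$, we have $e_k(u,z)\in(0,1)$ for all $k$.
2. For each $F\in\{Y\}\cup\{e_s:s\in C\cap Z\}$, the function $F(\cdot,z)$ depends on every $u_l$ with $l\in I(F)$.

The first condition defines a nonempty open set. The second defines a dense open set, by analyticity. So the regular points form a nonempty open set.

**Proposition 2.** *With probability one over $U$, the following holds for every analytic SEM, all $j$ and $Z$, all regular $z,z'$, and all $\Delta\in\mathbb R$. If the law of $X_j$ given $X_Z=z'$ equals the law of $X_j+\Delta$ given $X_Z=z$, then*

$$Y(\cdot,z')\equiv Y(\cdot,z)+\Delta,\qquad e_s(\cdot,z')\equiv e_s(\cdot,z)\quad(s\in C\cap Z). \tag{5}$$

The conditional laws here are the continuous versions given in Appendix A.1. The proof compares two rates. When (5) fails, a fixed SEM matches the two laws to accuracy $2^{-m^3}$ with probability at most $\exp(-e^{\sqrt m})$. At that accuracy there are only $\exp(m^{O(1)})$ distinguishable SEMs built from $\mathcal A_M$. A union bound therefore covers all of them.

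## 4 Nonlinear Additive Models

### 4.1 Faithfulness

Theorem 1 reduces statistical cancellation to exact cancellation among the structural functions. In a nonlinear additive model the latter cannot occur.

**Lemma 3.** *Consider a nonlinear analytic CAM and nodes $l\ne k$. The function $x_k(u,z)$, if $k\in H$, or $e_k(u,z)$, if $k\in Z$, depends on the $l$-th coordinate of $(u,z)$ if and only if some directed path from $l$ to $k$ has no interior node in $Z$.*

**Theorem 4.** *Under generic noise, every nonlinear analytic CAM has the following properties.*

*(a) It is faithful to its DAG.*

*(b) Node $j$ passes given $Z$ if and only if*

$$j\notin\mathrm{an}(Z)\qquad\text{and}\qquad \mathrm{an}(\mathrm{pa}(j)\setminus Z)\cap\mathrm{an}(Z)=\varnothing. \tag{6}$$

**Remark.** Both parts apply to arbitrary subsets of variables, so any nodes of the CAM may be hidden. Part (a) is preserved by invertible transformations of the individual variables. By drawing an infinite sequence of noise densities, one obtains the theorem for all $p$ at once.

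### 4.2 Sequential Edge Orientation

We now consider the population procedure of Huang and Zhou (2025). In a partially directed graph $\mathcal G$, let $\mathrm{nc}(i)$ be the set of children and undirected neighbors of $i$.

**Algorithm 1.** Start with the CPDAG $\mathcal G$. Repeat the following steps until step 1 fails.

1. Find an undirected edge $i-j$ such that $i$ passes given $\mathrm{pa}_{\mathcal G}(i)$ and $j$ passes given $\mathrm{pa}_{\mathcal G}(j)\cup\{i\}$. Orient it as $i\to j$.
2. For every $k\in\mathrm{nc}(i)\cap\mathrm{nc}(j)$, orient $i\to k$ and $j\to k$.
3. While there is a pattern $a\to b-c$ with $a,c$ nonadjacent, orient $b\to c$.

The soundness of step 2 is not automatic. Suppose $X_2=f(X_1)+\varepsilon_2$ and $X_3=g(X_1)+X_2+\varepsilon_3$. The edge $1-3$ then qualifies in step 1 under every noise, and step 2 wrongly orients $3\to2$. Theorem 4(b) excludes all such errors in the nonlinear class.

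**Corollary 5.** *Under generic noise, the PC algorithm followed by Algorithm 1, both with exact tests, returns $\mathcal G_0$ for every nonlinear analytic CAM. This holds whichever qualifying edge is chosen in step 1.*

## 5 Structural Learning Consistency

Let $\mathcal K_M$ be the set of models (3), on all DAGs with $p$ nodes, that satisfy

$$|c_k|\le M,\qquad M^{-1}\le\sigma_k\le M,\qquad f_{kl}\in\mathcal A_M,\qquad \max_{[0,1]}|f_{kl}''|\ge M^{-1}.$$

Each condition concerns a single parameter or a single edge function. None restricts how different paths combine.

**Theorem 6.** *Fix $p$, $M$ and a generic noise. There are constants $\kappa,K>0$ such that the following hold for every model in $\mathcal K_M$.*

*(a) If a conditional independence or a passing relation is false, then the joint density of the variables involved is at $L^1$ distance at least $\kappa$ from every density that satisfies it.*

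*(b) Given $n$ independent observations, there are tests, the same for all models in $\mathcal K_M$, with which the procedure of Corollary 5 returns $\mathcal G_0$ with probability at least $1-Ke^{-n/K}$.*

Thus every member of $\mathcal K_M$ is strongly faithful. For linear models the analogue is false: all coefficients in (2) have absolute value one.

## 6 Sharpness of the Assumptions

Model (2) shows that nonlinearity is needed in Theorem 4. The next three examples address the other assumptions.

**Example 1 (the perturbation).** Take standard Gaussian noise, $f=g=\tanh$, $X_1=\varepsilon_1$, and

$$X_2=f(X_1)+\varepsilon_2,\quad X_3=f(X_1)+g(X_2)+\varepsilon_3,\quad X_4=f(X_1)+X_2-g(X_2)+\varepsilon_4.$$

The terms of the log-density that involve both $x_1$ and $x_2$ add up to

$$f(x_1)\,[x_2-g(x_2)-(x_2-g(x_2))]=0.$$

So $X_1\perp\!\!\!\perp X_2\mid(X_3,X_4)$, although nodes 1 and 2 are adjacent.

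**Example 2 (additivity).** Let $X_1=\varepsilon_1$, $X_2=X_1^2+\varepsilon_2$ and $X_3=(X_2-X_1^2)^2+\varepsilon_3$. Then $X_1\perp\!\!\!\perp X_3$ under every noise.

**Example 3 (analyticity).** We adapt the Gaussianization device of Hyvärinen and Pajunen (1999). Let $X_1=\varepsilon_1$ and $X_2=\varepsilon_2$ have any smooth, positive, non-Gaussian densities. Let $T_k$ be the increasing map for which $T_k(X_k)$ is standard Gaussian, and set

$$X_3=T_1(X_1)+T_2(X_2)+\varepsilon_3,\qquad X_4=T_1(X_1)-T_2(X_2)+\varepsilon_4.$$

The edge functions are $C^\infty$ and non-affine, yet $X_3\perp\!\!\!\perp X_4$. Hence "analytic" cannot be replaced by "$C^\infty$".

Example 1 uses an edge function of linear growth. Below that growth rate, adjacent variables stay dependent even for exactly Gaussian noise. Sublinear growth was used by Li et al. (2024) for identification under confounding.

**Proposition 7.** *Consider model (3) with Gaussian noise and continuous, nonconstant edge functions satisfying $f_{kl}(x)=o(|x|)$ as $|x|\to\infty$. Then adjacent variables are dependent given every set of other variables.*

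## 7 Discussion

Under generic noise, faithfulness places no further restriction on the mechanisms of a nonlinear analytic additive model. The same holds for the residual property on which pairwise orientation rests. For general analytic SEMs, the only violations are exact identities among the structural functions.

The result has limits. The margin $\kappa$ comes from compactness and depends on $p$, $M$ and the noise. By Example 1, it can tend to zero with the size of the perturbation. The tests in Theorem 6 are fully nonparametric, and we make no claim about their running time or about partial correlation tests.

Two questions remain open. The first is whether bounded-degree graphs admit a margin, for the tests the PC algorithm uses, that decays only polynomially in $p$. The second is how much smoother than the noise the mechanisms must be. Theorem 1 and Example 3 bound the answer from either side.

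## Appendix A. Proofs

### A.1 The Conditional Density

Fix $j$ and $Z$. The map $(u,z)\mapsto(e_k(u,z))_{k\in V}$ is an analytic bijection of $\mathbb R^p$, and it is triangular in a topological order. Hence $(\varepsilon_H,X_Z)$ has density proportional to

$$\prod_{k\in V}\psi_k(e_k)\prod_{s\in Z}\frac{\partial e_s}{\partial z_s}.$$

By Definition 3, both $Y$ and the factors indexed by $C$ depend on $u$ only through $u_{C\cap H}$. The other factors depend on $u$ only through $u_{H\setminus C}$. Given $X_Z=z$, we therefore have $X_j=Y(\varepsilon_{C\cap H},z)$, where $\varepsilon_{C\cap H}$ has density proportional to

$$\prod_{k\in C}\psi_k(e_k)\prod_{s\in C\cap Z}\frac{\partial e_s}{\partial z_s}. \tag{7}$$

In Sections A.2 and A.5 we identify $u$ with $u_{C\cap H}$.

Put $W=(C\cap H)\setminus\{j\}$ and change variables from $u_j$ to $y=Y$. The conditional density of $X_j$ is then proportional to

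$$q(y,z)=\int_{\mathbb R^W}\prod_{l\in W}\psi_l(v_l)\prod_{k\in C\setminus W}\psi_k(h_k(x))\,\dot h_k(x)\,dv. \tag{8}$$

Here $x_Z=z$ and $x_j=y$. The other coordinates of $x$ solve their equations, with noise $v$ on $W$ and noise zero on $H\setminus C$.

The $\psi_k$ are bounded and have all moments. The second product in (8) grows at most polynomially in $v$, locally uniformly in $(y,z)$. So $q$ is positive and continuous. It is also linear in each $\psi_k$ with $k\in C$.

Let $\omega$ denote an analytic SEM together with a triple $(z,z',\Delta)$. Define

$$Q_\omega(y,y')=q(y,z)\,q(y'+\Delta,z')-q(y',z)\,q(y+\Delta,z'),$$

$$D_M(\omega)=\max_{|y|,|y'|\le M}|Q_\omega(y,y')|.$$

The equality of laws in Proposition 2 implies $D_M(\omega)=0$ for all $M$.

### A.2 A Probability Bound for a Fixed Model

**Lemma 8.** *Fix $\omega$ such that $z,z'$ are regular and (5) fails. For all sufficiently large $M$ and $m$,*

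$$\mathbb P_U\big(D_M(\omega)\le2^{-m^3}\big)\le\exp(-e^{\sqrt m}). \tag{9}$$

**Proof.** Constants in this proof may depend on $\omega$, but not on $m$. Put $N=\lceil64^pe^{\sqrt m}\rceil$.

*Step 1: recombining noise vectors.* Introduce $2N$ labels $\lambda=(t,0)$ and $\lambda=(t,1)$, for $1\le t\le N$. Set $z^{(t,0)}=z$ and $z^{(t,1)}=z'$. Give each label its own variable $u^\lambda\in\mathbb R^{C\cap H}$, and define

$$e_k^\lambda=e_k(u^\lambda,z^\lambda),\qquad y_t=Y(u^{(t,0)},z),\qquad y_t'=Y(u^{(t,1)},z')-\Delta.$$

For each $t$ we consider three *targets*:

$$(y_t,z),\qquad(y'_t+\Delta,z'),\qquad(y_t',z).$$

A *pattern* $\pi$ assigns a label to each node of $C$. It determines a recombined noise vector $w_k=e_k^{\pi(k)}$, whose restriction to $C\cap H$ we denote by $w_H$. The *defect* of $\pi$ at a target $(y,\zeta)$ is

$$\big(Y(w_H,\zeta)-y\big)^2+\sum_{s\in C\cap Z}\big(e_s(w_H,\zeta)-w_s\big)^2.$$

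This is an analytic function of the variables $u^\lambda$. We claim that it vanishes identically in only two cases: $\pi\equiv(t,0)$ at the first target, and $\pi\equiv(t,1)$ at the second.

Suppose the defect vanishes identically. The target value $y$ is a function of a single $u^{\lambda_0}$. By regularity, $Y(w_H,\zeta)$ depends on $u_l^{\pi(l)}$ for every $l\in I(Y)$. So $\pi=\lambda_0$ on $I(Y)$. Likewise $w_s$ is a function of $u^{\pi(s)}$ alone, which forces $\pi=\pi(s)$ on $I(e_s)$ for each $s\in C\cap Z$.

The set $\{k\in C:\pi(k)=\lambda_0\}$ thus contains $I(Y)$ and has the closure property of Definition 3. Hence $\pi\equiv\lambda_0$. At the third target $\lambda_0=(t,1)$, and the vanishing of the defect is exactly (5), which we have excluded. This proves the claim.

*Step 2: separation.* By regularity there are compact boxes $B_0,B_1$ with nonempty interior on which $e_k(\cdot,z)$ and $e_k(\cdot,z')$, respectively, lie in $(0,1)$ for all $k\in C$. Draw each $u^{(t,0)}$ uniformly from $B_0$ and each $u^{(t,1)}$ uniformly from $B_1$, independently.

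We use the standard sublevel estimate. If $F\not\equiv0$ is real analytic on $\mathbb R^d$ and $B$ is a compact box, then

$$\mathrm{Leb}\{x\in B:|F(x)|\le\tau\}\le K\tau^c$$

for some $K,c>0$. Indeed, by Weierstrass preparation, $F$ is locally a nonvanishing function times a monic polynomial in one suitably chosen coordinate.

Apply the estimate to all defects that are not identically zero. Apply it also to $(e_k^\lambda-e_k^\mu)^2$ for $k\in C$ and $\lambda\ne\mu$. These last functions are nonzero because $e_k(\cdot,z)$ and $e_k(\cdot,z')$ are nonconstant.

There are $O(N^{p+2})$ functions in all. Each involves at most $p+1$ labels, so up to renumbering the indices $t$ they come from a finite list that does not depend on $N$. Since $N^{p+2}2^{-cm/2}\to0$, for large $m$ we can fix the $u^\lambda$ so that all these functions exceed $2^{-m/2}$. This choice does not depend on $U$. The values $y_t,y_t'$ are bounded independently of $m$, and we take $M$ above that bound.

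*Step 3: the leading term.* For $k\in C$ and a label $\lambda$, let $\nu$ be an integer nearest to $2^me_k^\lambda$. Write $b_k^\lambda(x)=b(2^mx-\nu)$ and $U_k^\lambda=U_{k,m,\nu}$. By Step 2, these $2N|C|$ coefficients are distinct entries of $U$. Condition on all other entries.

Then $q(y,\zeta)$ is a polynomial of degree at most $|C|$ in the $U_k^\lambda$. Its part of degree $|C|$ is

$$(\theta2^{-m^2})^{|C|}\sum_\pi q_\pi(y,\zeta)\prod_{k\in C}U_k^{\pi(k)},$$

where $q_\pi$ is the integral (8) with each $\psi_k$ replaced by $b_k^{\pi(k)}$.

Suppose $q_\pi(y,\zeta)\neq0$ at a target. Then some $u$ satisfies $Y(u,\zeta)=y$ and $|e_k(u,\zeta)-w_k|\le3\cdot2^{-m}$ for all $k\in C$. In particular $|u-w_H|\le3\cdot2^{-m}$, so the defect is $O(4^{-m})$. By Step 2, we must be in one of the two cases of Step 1.

In those two cases $\pi\equiv\lambda$. When $|v-u_W^\lambda|\le c2^{-m}$, all the bump factors in (8) equal one and the factors $\dot h_k$ are bounded below. Hence $q_\pi\ge c'2^{-mp}$.

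Put $L=2|C|$. It follows that $Q_t:=Q_\omega(y_t,y'_t)$ has degree at most $L$, and that its part of degree $L$ is the single monomial

$$\gamma_t\prod_{k\in C}U_k^{(t,0)}U_k^{(t,1)},\qquad\gamma_t\ge2^{-3pm^2}, \tag{10}$$

for large $m$. The subtracted product in $Q_t$ contributes nothing in degree $L$, because $q(y_t',z)$ has degree less than $|C|$.

*Step 4: decoupling.* Split the coefficients into the $L$ independent groups $(U_k^{(t,0)})_{t\le N}$ and $(U_k^{(t,1)})_{t\le N}$, for $k\in C$. Take an independent copy of each group.

Let $E$ be the event $\max_t|Q_t|\le2^{-m^3}$. Let $E^*$ be the event that $E$ holds for all $2^L$ ways of choosing the original or the copy in each group. Applying the Cauchy–Schwarz inequality once per group gives

$$\mathbb P(E)^{2^L}\le\mathbb P(E^*).$$

The alternating sum of $Q_t$ over the $2^L$ choices kills every monomial that misses a group. A monomial that meets all groups has degree at least $L$, so only (10) survives. The alternating sum is therefore $\gamma_t$ times a product of $L$ differences of independent uniform variables.

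On $E^*$ this sum is at most $2^L2^{-m^3}$ in absolute value. For large $m$, the $L$ differences therefore cannot all have absolute value at least $1/2$. That excluded event has probability $4^{-L}$, independently over $t$. Thus $\mathbb P(E^*)\le(1-4^{-L})^N$, and

$$\mathbb P(E)\le\exp(-8^{-L}N)\le\exp(-e^{\sqrt m}).$$

The event in (9) implies $E$. Averaging over the conditioned entries completes the proof. ∎

### A.3 A Covering Bound

Fix the DAG, $j$, $Z$ and $C$. Let $\Omega_M$ be the set of all $\omega$ with these data such that $f_k,h_k,\dot h_k\in\mathcal A_M$ for all $k$ and $|z|,|z'|,|\Delta|\le M$.

**Lemma 9.** *There is a constant $K$ such that, for large $m$, the set $\Omega_M$ can be partitioned into at most $\exp(m^K)$ cells with the following property. For every $U$, the values of $D_M$ within a cell differ by at most $2^{-m^3}$.*

**Proof.** Below, $K$ denotes constants that depend only on $p$, $M$, $\theta$, $b$ and the base densities. Put $\eta=e^{-m^4}$. The sup norms, Lipschitz constants, masses and tail bounds of the $\psi_k$ are uniform in $U$.

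For $|y|\le2M$ and $|z|\le M$, polynomial growth bounds both $|x|$ and the second product in (8) by $K(1+|v|)^K$. So $q\le K$. By the tail bound, the region $|v|>r$ contributes at most $\eta$ to $q$ for some $r\le m^K$.

When $|v|\le r$, all arguments of $f_k,h_k,\dot h_k$ lie in a cube of half-side $R\le m^K$. On that cube these functions are $m^K$-Lipschitz, by Cauchy's estimate.

Suppose two elements of $\Omega_M$ have all these functions within $\eta$ of each other on the cube, and their triples $(z,z',\Delta)$ within $\eta$. Induction along a topological order shows that the corresponding points $x$ in (8) differ by at most $m^K\eta$. The same bound, with a larger $K$, follows for the second product, for $q$, and for $D_M$. For large $m$ it is below $2^{-m^3}$.

It remains to count. Cover the cube by $m^K$ cubes of half-side $1/(4M)$. On each, expand a function of $\mathcal A_M$ about the center $x_0$ in powers of $2M(x-x_0)$. These variables are at most $1/2$ in absolute value, and the coefficients are at most $m^K$ by Cauchy's estimate.

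Truncation at degree $m^5$ in each variable changes the function by at most $\eta/4$. Rounding the remaining $m^K$ coefficients to multiples of $\eta m^{-K}$ changes it by at most $\eta/4$ as well. There are at most $\exp(m^K)$ resulting lists. Group the elements of $\Omega_M$ by their lists and by their rounded triples. ∎

### A.4 Proof of Proposition 2

There are finitely many choices of DAG, $j$, $Z$ and $C$, so fix one. Let $\Omega_{M,m_0}$ be the set of $\omega\in\Omega_M$ that satisfy (9) for all $m\ge m_0$. This set does not depend on $U$. By Lemma 8, every $\omega$ with regular $z,z'$ for which (5) fails lies in one of these countably many sets.

For large $m$, choose one representative of $\Omega_{M,m_0}$ from each cell of Lemma 9 that meets it. If $D_M(\omega)=0$ for some $\omega\in\Omega_{M,m_0}$, then some representative has $D_M\le2^{-m^3}$. The probability of this is at most $\exp(m^K-e^{\sqrt m})$, which tends to zero. So the set of $U$ for which such an $\omega$ exists is null. A countable union over $(M,m_0)$ finishes the proof. ∎

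### A.5 Proof of Theorem 1

*Sufficiency.* Under the condition in (a), neither $Y$ nor (7) depends on $z_i$. So the conditional law of $X_j$ does not depend on $z_i$. Under the condition in (b), the density (7) is free of $z$ and $Y=g(z)+n(u)$. So the conditional law of $X_j-g(X_Z)$ is free of $z$.

*Necessity.* Let $U$ satisfy the conclusion of Proposition 2.

In (a), conditional independence gives $Q_\omega(y,y')=0$ with $\Delta=0$, for almost all $y,y'$ and almost all pairs $z,z'$ that agree outside coordinate $i$. By continuity, this holds for all of them. Apply Proposition 2 within a ball of regular points. The derivatives of $Y$ and of $e_s$, $s\in C\cap Z$, with respect to $z_i$ then vanish on an open set. By analyticity they vanish identically.

In (b), suppose $j$ passes with regression function $g$. For all $z,z'$ in a set of full measure, the two conditional laws differ by the shift $\Delta=g(z')-g(z)$. By Proposition 2 and continuity, the functions $\nabla_uY$ and $e_s$, $s\in C\cap Z$, are constant in $z$ on a ball of regular points. By analyticity they are constant in $z$ everywhere. The first fact gives the additive form of $Y$. The second forces $C\cap Z=\varnothing$, because $\partial e_s/\partial z_s>0$. ∎

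### A.6 Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** Up to a nonzero constant, the derivative in question is

$$T_{lk}(x)=\sum_{\text{paths}}\ \prod_{a\to b\text{ on the path}}f'_{ba}(x_a).$$

The sum runs over directed paths from $l$ to $k$ with no interior node in $Z$. If there are none, it is zero. Otherwise we show $T_{lk}\not\equiv0$ by induction on $k$ in a topological order. This suffices because $x(u,z)$ ranges over all of $\mathbb R^p$.

Let $a$ be the latest node that immediately precedes $k$ on one of these paths. Any of the paths that visits $a$ must end with $a\to k$. Hence

$$T_{lk}=f'_{ka}(x_a)\,T_{la}+R,$$

where $T_{ll}=1$ and neither $T_{la}$ nor $R$ involves $x_a$. By induction $T_{la}\not\equiv0$, and $f'_{ka}$ is nonconstant. So $T_{lk}\not\equiv0$. ∎

**Proof of Theorem 4.** By Lemma 3, $I(Y)$ consists of $j$ and the nodes of $H$ that have a directed path to $j$ inside $H$. Similarly, $I(e_s)$ consists of the nodes of $H$ that have a directed path to $s$ staying in $H$ until its last step. In particular, every parent in $H$ of a node of $C$ belongs to $C$.

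(a) Suppose $X_i\perp\!\!\!\perp X_j\mid X_S$, and put $Z=S\cup\{i\}$. Theorem 1(a) gives $i\notin C$, since $e_i$ depends on $z_i$. Together with Lemma 3, it also shows that $i$ has no child in $C$.

Let $l\in C\cap H$, and let $k\in\mathrm{an}(Z\cup\{j\})$ be a child of $l$. Follow a directed path from $k$ to its first node in $Z\cup\{j\}$. If that node is $j$, then $k\in I(Y)$. If it is $s\in Z$, then $l\in I(e_s)$ and $k\in\{s\}\cup I(e_s)$. In both cases $k\in C$.

Therefore, in the moral graph on $\mathrm{an}(Z\cup\{j\})$, each neighbor of $l$ lies in $C$ or is a parent of a node of $C$. Such a neighbor is not $i$, and it lies in $S$ or in $C\cap H$. A path from $j$ that avoids $S$ thus stays in $C\cap H$ and cannot reach $i$. So $S$ d-separates $i$ and $j$.

(b) The condition $C\cap Z=\varnothing$ is equivalent to $I(Y)\cap\mathrm{an}(Z)=\varnothing$. We claim that $Y$ is additive in $u$ and $z$ exactly when no node of $\mathrm{pa}(j)\setminus Z$ descends from $Z$.

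If no such node exists, additivity is immediate from (3). Otherwise, let $k$ be the latest such node. The edge $k\to j$ is the only directed path from $k$ to $j$ inside $H$, so $\partial Y/\partial u_k=\sigma_kf'_{jk}(x_k)$. By Lemma 3, $x_k$ depends on some $z_s$. Then

$$\frac{\partial^2Y}{\partial z_s\,\partial u_k}=\sigma_kf''_{jk}(x_k)\frac{\partial x_k}{\partial z_s}$$

is a product of nonzero analytic functions, and so it is nonzero. This proves the claim.

When $Y$ is additive, we have $I(Y)=\{j\}\cup\mathrm{an}(\mathrm{pa}(j)\setminus Z)$. The two conditions of Theorem 1(b) are therefore jointly equivalent to (6). ∎

### A.7 Proof of Corollary 5

The PC algorithm returns the CPDAG by Theorem 4(a).

*Every orientation is correct.* Assume that all earlier orientations are correct. In step 1, condition (6) gives $j\notin\mathrm{an}(i)$, so $i\to j$ in $\mathcal G_0$.

In step 2, suppose $k\to j$ in $\mathcal G_0$. Then $k$ is a parent of $j$ outside $\mathrm{pa}_{\mathcal G}(j)\cup\{i\}$. It is adjacent to $i$, so $\mathrm{an}(k)\cap\mathrm{an}(i)\ne\varnothing$, contrary to (6). Hence $j\to k$, and $i\to k$ by acyclicity. Step 3 is correct because all v-structures are already oriented.

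*The algorithm does not stop early.* This part follows the graphical argument of Huang and Zhou (2025). Among the undirected edges, take one with true direction $i\to j$ such that $i$ is earliest, and then $j$ is earliest. All parents of $i$ have then been identified.

Suppose $j$ has another parent $k$ for which $k-j$ is undirected. Then $k$ is adjacent to $i$, since otherwise $i\to j\leftarrow k$ would be a v-structure. By the choice of $i$ and $j$, the edge between $i$ and $k$ is already oriented as $i\to k$. Each possible origin of this orientation gives a contradiction.

- It is not from the CPDAG, which has no partially directed cycle (Andersson et al., 1997).
- If it came from step 1, then step 2 would have oriented $i\to j$.
- If it came from step 2 for a tested pair $\{i,l\}$, then $l\to k$ is oriented. Node $l$ is adjacent to $j$, or step 3 would have oriented $k\to j$. So $l\to j$ in $\mathcal G_0$, and the same application of step 2 would have oriented $i\to j$.
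- If it came from step 3 through $l\to i$, then $l$ is not adjacent to $k$. It is adjacent to $j$, or step 3 would have oriented $i\to j$. So $l\to j\leftarrow k$ is a v-structure, and $k\to j$ would be oriented.

Thus all parents of $j$ other than $i$ have been identified, and the edge $i-j$ qualifies in step 1. ∎

### A.8 Proof of Theorem 6

For each DAG, the parameters allowed in $\mathcal K_M$ form a compact set, by Montel's theorem. Convergence of the parameters gives pointwise convergence of the joint densities, and hence $L^1$ convergence by Scheffé's lemma. By Theorem 4, the truth of each relation depends only on the DAG.

Next, a positive density $\rho(y,z)$ that is an $L^1$ limit of densities $\rho_n$ satisfying one of the relations satisfies it too. Along a subsequence, $\rho_n(\cdot\mid z)\to\rho(\cdot\mid z)$ in $L^1$ for almost every $z$. Equality of two conditional densities passes to the limit. So does being translates, since tightness keeps the shifts bounded. In the latter case the conditional median serves as $g$.

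The distance to the set of densities satisfying a false relation is therefore a positive continuous function on a compact set. There are finitely many DAGs and relations, which proves (a).

For (b), use $L^1$ compactness to choose a histogram with finitely many cubic cells that approximates every joint density in $\mathcal K_M$ within $\kappa/6$. By Hoeffding's inequality, its empirical version is within $\kappa/3$ of the true density with probability at least $1-Ke^{-n/K}$. The same bound then holds for all marginals.

Accept a relation when the estimated marginal is within $\kappa/2$ of some density that satisfies it. On the event above every decision is correct, and Corollary 5 applies. ∎

### A.9 Proof of Proposition 7

We may take the $\varepsilon_k$ standard Gaussian. Let $i\to j$, fix $x_S$, and choose $a,a'$ with $\beta=f_{ji}(a)-f_{ji}(a')>0$. Put $T=V\setminus(S\cup\{i,j\})$. The joint density is proportional to $e^{-E(x)}$, where

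$$E(x)=\sum_k\frac{\big(x_k-c_k-\sum_lf_{kl}(x_l)\big)^2}{2\sigma_k^2}=\sum_k\frac{x_k^2}{2\sigma_k^2}+o(|x|^2).$$

Let $x_i\in\{a,a'\}$ and $x_j=y\to\infty$, and fix $\delta\in(0,1)$. The integral of $e^{-E}$ over $|x_T|\le1$ is $\exp(-y^2/(2\sigma_j^2)+o(y^2))$. The integral over $|x_T|>\delta y$ is at most $\exp(-y^2/(2\sigma_j^2)-c_\delta y^2)$ for some $c_\delta>0$. The latter region is therefore negligible.

On $|x_T|\le\delta y$, changing $x_i$ from $a'$ to $a$ lowers the $j$-th term of $E$ by $\beta y/\sigma_j^2+o(y)$. It changes the other terms by at most $K\delta y+o(y)$, where $K$ does not depend on $\delta$. For small $\delta$, the ratio of the marginal densities at $(a,y,x_S)$ and $(a',y,x_S)$ thus tends to infinity. These densities are continuous, so conditional independence would make the ratio constant in $y$. ∎
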